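# On the Limits of Partial Information for Learning Convex Classes from Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Ratsaby and Maiorov, $n$ linear measurements of a target select a hypothesis class of pseudo-dimension $d$, and random examples then select a hypothesis. The part of their error bound that examples cannot reduce is the minimal partial information error $I_{n,d}(\mathcal F)$. For Sobolev classes in the uniform norm it is governed by $b_k(\mathcal F)$, the half-side of the largest cube that the class produces on $k$ points. How fast must $b_k$ decrease to force $I_{n,d}\to0$ for an arbitrary bounded, convex, symmetric class? The condition $\liminf kb_k=0$ suffices, and we show that it is almost the best possible. For every nondecreasing sequence $1\le\omega_k\to\infty$ we construct a convex symmetric class of smooth functions $[0,1]\to[-1,1]$ with $b_k=O(\omega_k/k)$ and $\liminf kb_k<\infty$, for which $I_{n,d}=1$ for all $n$ and $d$. This is the error of the zero function. Yet every interpolant from the class learns its target from $m$ noiseless examples with error $O(\omega_{2m}\ln^2m/m)$, at fixed confidence and under any distribution. The construction assembles a sparse random matrix along finite covers of a negatively curved square complex.

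## 1. INTRODUCTION

The probably approximately correct model of Valiant [17] asks for an accurate estimate of a target function from its values at random points of unknown distribution. By the theory of Vapnik and Chervonenkis [18] and its extensions, a bounded class of finite pseudo-dimension can be learned in this way. Most classes of approximation theory have infinite pseudo-dimension. Ratsaby and Maiorov [15, 16] proposed to learn them in two stages. Finitely many linear measurements first select a hypothesis class of finite pseudo-dimension, and the empirical error is then minimized over that class. For Sobolev classes they bounded the error $I_{n,d}$ of the first stage from above by piecewise polynomial approximation and from below by inscribing a cube in the class. The two bounds agree up to logarithms.

We ask how far this agreement extends to convex symmetric classes, which are the standard setting for linear information. The larger the inscribed cubes, the harder a class is to learn from examples. One might therefore expect $I_{n,d}$ to be small whenever the cubes are small. A recent theorem of Bourneuf, Kiladjian, and Thomassé [6] implies that cubes of size $k^{-1/2}$ do not ensure approximability by classes of finite pseudo-dimension.

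We show that the critical size is $1/k$, the size found in the Lipschitz functions on an interval. Below it, linear information alone brings the error to zero. If it is exceeded by a factor tending to infinity, however slowly, then no finite amount of linear information and pseudo-dimension need reduce the worst-case error at all. The class that shows this can be learned from examples alone at nearly the rate $1/m$.

Section 2 recalls the model and Section 3 discusses earlier work. Section 4 introduces a local measure of complexity and gives two sufficient conditions for $I_{n,d}\to0$. Section 5 states the main result, and Section 6 compares it with learning from examples alone. The theorems are proved in the Appendix.

## 2. OVERVIEW OF LEARNING WITH PARTIAL INFORMATION

Let $\mathcal F$ be a uniformly bounded class of real functions on a set $X$. It is *symmetric* if $\mathcal F=-\mathcal F$. We write $\|f\|=\sup_{x\in X}|f(x)|$. The learner receives examples $(x_i,g(x_i))$, $1\le i\le m$, where $g\in\mathcal F$ and the $x_i$ are independent with an unknown distribution $P$. The error of a hypothesis $h$ is $L(h)=\|g-h\|_{L_1(P)}$.

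**DEFINITION 1 (Pseudo-dimension).** The pseudo-dimension $\dim_p(\mathcal H)$ is the supremum of those $k$ for which there are points $x_1,\dots,x_k$ and numbers $t_1,\dots,t_k$ such that the vectors $(1_{\{h(x_i)>t_i\}})_{i\le k}$, $h\in\mathcal H$, exhaust $\{0,1\}^k$. For indicator functions it is the VC-dimension.

**DEFINITION 2 (Minimal partial information error [15]).** For $n,d\ge0$ put

$$\rho_d(\mathcal F)=\inf_{\dim_p(\mathcal H)\le d}\ \sup_{g\in\mathcal F}\ \inf_{h\in\mathcal H}\|g-h\|,\qquad I_{n,d}(\mathcal F)=\inf_{N_n}\ \sup_{y\in N_n(\mathcal F)}\rho_d\big(\mathcal F\cap N_n^{-1}(y)\big).$$

Here $N_n$ ranges over all linear maps from the span of $\mathcal F$ to $\mathbb R^n$, continuous or not.

The quantity $I_{n,d}$ is nonincreasing in both indices. Also $I_{0,d}=\rho_d$, and $I_{n,0}$ is the error of recovery from linear information alone. The learning bound of [15] has the form

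$$L(\hat h)\le\epsilon(m,d,\delta)+I_{n,d}(\mathcal F),\tag{1}$$

where $1-\delta$ is the confidence and $\epsilon(m,d,\delta)\to0$ as $m\to\infty$.

Uniform approximation asks for more than the learner needs, since the best hypothesis may depend on $P$. We therefore also consider

$$J_{n,d}(\mathcal F)=\inf_{N_n}\ \sup_{y\in N_n(\mathcal F)}\ \inf_{\dim_p(\mathcal H)\le d}\ \sup_{g\in\mathcal F\cap N_n^{-1}(y)}\ \sup_P\ \inf_{h\in\mathcal H}\|g-h\|_{L_1(P)},$$

with $P$ ranging over the finitely supported distributions. Clearly $J_{n,d}\le I_{n,d}$. Consider any learner whose output lies in a class of pseudo-dimension at most $d$, chosen from $N_n(g)$ without knowledge of $P$. Its worst-case error is at least $J_{n,d}$ for every sample size.

**DEFINITION 3 (Cube width).** For a convex symmetric class $\mathcal F$, let $b_k(\mathcal F)$ be the supremum of those $\gamma\ge0$ for which the restriction of $\mathcal F$ to some $k$ points contains $[-\gamma,\gamma]^k$.

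For such classes $b_k$ is the inverse function of the scale-sensitive, or fat-shattering, dimension. In particular, under the usual measurability assumptions, $b_k\to0$ is equivalent to the distribution-free uniform law of large numbers (Alon *et al.* [2]).

## 3. MOTIVATION FOR THE STUDY OF CONVEX TARGET CLASSES

A class that approximates every vertex of $[-\gamma,\gamma]^{d+1}$ with error less than $\gamma$ has pseudo-dimension greater than $d$. Hence $b_{d+1}\le\rho_d$. For the Sobolev class $W_\infty^{r,l}$ both sides have order $d^{-r/l}$ (Maiorov and Ratsaby [13]), and $I_{n,d}=O((n+d)^{-r/l})$ by [15].

Obstructions of another kind come from the theory of partially defined concepts. Alon, Hanneke, Holzman, and Moran [3] found a partial class of VC-dimension one whose every completion has infinite VC-dimension; see also Cheung *et al.* [9]. They asked whether half-spaces with a margin have completions of dimension-free VC-dimension. Bourneuf, Kiladjian, and Thomassé [6] proved that they do not. It follows that $\rho_d\not\to0$ for the unit ball of an infinite-dimensional Hilbert space, viewed as a class of linear functions on itself. This is the closest earlier result known to us. That class has $b_k=k^{-1/2}$.

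A simple nonconvex example does not automatically give a convex one with smaller cubes, because taking convex hulls creates cubes.

**EXAMPLE.** The lines of a projective plane of order $p$ form a class of VC-dimension two on $k=p^2+p+1$ points. The singular values of the incidence matrix $A$ are at least $\sqrt p$, so $\|A\lambda\|_\infty\ge\sqrt p\,\|\lambda\|_1/k$ for all $\lambda$. By duality, the absolutely convex hull of the lines has $b_k\ge\sqrt p/k$, which is of order $k^{-3/4}$.

We thus need a measure of simplicity that survives the passage to convex hulls.

## 4. A LOCAL MEASURE OF COMPLEXITY

**DEFINITION 4 (Overlap number).** For a finite set $S\subset X$, let $\kappa(\mathcal F,S)$ be the infimum of those $K$ for which there are finitely many functions $\phi_i$ on $S$ such that

- $\sum_i|\phi_i(x)|\le K$ for each $x\in S$;
- each $f\in\mathcal F$ equals $\sum_i a_i\phi_i$ on $S$ for some coefficients with $\sum_i|a_i|\le1$.

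We call the family $(\phi_i)$ a *dictionary*, and put $\kappa_k(\mathcal F)=\sup_{|S|\le k}\kappa(\mathcal F,S)$.

For instance, the unit ball of $\ell_1$ has $\kappa_k=1$ and $b_k=1/k$. The dictionary may change with $S$.

**LEMMA 1.** *If the restriction of $\mathcal F$ to $S$ contains $[-\gamma,\gamma]^S$, then $\gamma|S|\le2\kappa(\mathcal F,S)$. In particular $b_k\le2\kappa_k/k$.*

*Proof.* The Beck–Fiala theorem [5] states that finitely many vectors of $\ell_1$-norm at most one have a signed sum of $\ell_\infty$-norm at most two. Given a dictionary, it yields signs with $|\sum_x\sigma_x\phi_i(x)|\le2K$ for all $i$. Hence $\sum_x\sigma_xf(x)\le2K$ for all $f\in\mathcal F$. Take $f=\gamma\sigma$ on $S$. ∎

The next two theorems give conditions under which the second term of (1) can be made small. Their proofs, in Sections A.1 and A.2, use standard arguments.

**THEOREM 1.** *Let $\mathcal F$ be uniformly bounded, convex, and symmetric. For every $k\ge1$,*

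$$\lim_{n\to\infty}I_{n,0}(\mathcal F)\le4k\,b_k(\mathcal F).$$

*Hence $\liminf_k kb_k(\mathcal F)=0$ implies that $I_{n,d}(\mathcal F)\to0$ as $n\to\infty$, for every $d$.*

**THEOREM 2.** *If $\sup_k\kappa_k(\mathcal F)<K$, then for all $n\ge0$ and $d\ge2$,*

$$I_{n,d}(\mathcal F)\le\rho_d(\mathcal F)\le c_1K\,\frac{\ln d}{d},$$

*where $c_1$ is an absolute constant.*

## 5. A TARGET CLASS WITH MAXIMAL PARTIAL INFORMATION ERROR

Call a sequence $(\omega_k)_{k\ge1}$ *admissible* if $1\le\omega_1\le\omega_2\le\cdots$ and $\omega_k\to\infty$. The following is our main result.

**THEOREM 3.** *For every admissible sequence there is a convex symmetric class $\mathcal F$ of infinitely differentiable functions $[0,1]\to[-1,1]$ such that*

*(i) $\kappa_k(\mathcal F)<300\,\omega_k$ and $b_k(\mathcal F)\le600\,\omega_k/k$ for all $k\ge1$;*

*(ii) $b_k(\mathcal F)\le1200/k$ for infinitely many $k$;*

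*(iii) $J_{n,d}(\mathcal F)=I_{n,d}(\mathcal F)=1$ for all $n,d\ge0$.*

The proof is in Section A.3.

Thus the boundedness assumed in Theorem 2 cannot be relaxed to any unbounded rate of growth. The condition $\liminf kb_k=0$ of Theorem 1 cannot be relaxed to $\liminf kb_k<\infty$. In terms of exponents, $b_k=O(k^{-s})$ forces $\inf_{n,d}I_{n,d}=0$ for bounded convex symmetric classes when $s>1$, and does not when $s<1$.

The class of Theorem 3 is necessarily noncompact. For compact classes $I_{n,d}$ tends to zero, but it can do so arbitrarily slowly.

**COROLLARY 1.** *Let $(\omega_k)$ be admissible and let $1\ge\epsilon_1\ge\epsilon_2\ge\cdots$ be positive numbers tending to zero. There is a compact convex symmetric class $\mathcal F'\subset C[0,1]$ that satisfies (i) and has $I_{n,d}(\mathcal F')\ge J_{n,d}(\mathcal F')\ge\epsilon_{n+d}/2$ whenever $n+d\ge1$.*

We outline the construction. A sparse random zero-one matrix has the property that no class of VC-dimension $D$ can distinguish its ones from its zeros on average. We use many copies of it as steps of a staircase rising from 0 to 1, the upper entries of each step being the lower entries of the next. A class of VC-dimension $D$ then cannot distinguish the top from the bottom. We next unfold the staircase by passing to a finite covering space. The averaging argument survives. On a small set of points, however, each function now consists of at most two low steps and a few simple terms.

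Several of these ideas have precedents. Structures that are locally tree-like and globally hard go back to Erdős [10] and to Nešetřil and Rödl [14]. Summing over the steps is the usual hybrid argument. Our count of all classes of small VC-dimension is in the spirit of Hatami and Hatami [12]. The finite covers come from the theorems of Agol [1] and Haglund and Wise [11].

## 6. LEARNING FROM EXAMPLES WITHOUT PARTIAL INFORMATION

We now minimize the empirical error over the target class itself.

**THEOREM 4.** *Let $\mathcal F$ be the class constructed for Theorem 3. Let $g\in\mathcal F$, let $P$ be any Borel distribution on $[0,1]$, and let $m\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every $\hat h\in\mathcal F$ that agrees with the $m$ noiseless examples satisfies*

$$L(\hat h)\le c_2\,\frac{\omega_{2m}\ln^2m+\ln(1/\delta)}{m},$$

*where $c_2$ is an absolute constant.*

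The proof is in Section A.4.

*Remark.* No deterministic learner can improve on the order $1/m$, even with linear information. By Section A.3, the kernel of any $N_n$ contains an $f\in\mathcal F$ with $f(0)=0$ and $f(x)=1$ for some $x$. Put mass $1/(2m)$ at $x$ and the rest at 0. With probability at least $1/2$ the sample misses $x$. The error is then at least $1/(2m)$ for one of the targets $\pm f$.

So interpolation is nearly optimal for this class. By contrast, every learner that fixes a class of finite pseudo-dimension before seeing the examples has worst-case error 1.

## 7. CONCLUSIONS

For bounded convex symmetric classes, the critical cube width for the two-stage method of [15] has exponent one. Just above $1/k$, the bound (1) can be vacuous for every choice of $n$, $d$, and $m$, although the class is easy to learn. The equality $J_{n,d}=1$ shows that the loss lies in the method, so a sharper analysis cannot remove it. It does not apply to hypothesis classes that depend on the distribution or on the sample.

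In terms of the overlap number the dividing line is exact. In terms of the cube width one case remains: we do not know whether $\sup_kkb_k<\infty$ implies $\inf_{n,d}I_{n,d}=0$.

## APPENDIX: PROOFS OF RESULTS

We write $\operatorname{absconv}$ for the absolutely convex hull. The following properties are immediate from Definition 4.

**(K1)** The number $\kappa(\mathcal A,S)$ is monotone and absolutely homogeneous in $\mathcal A$. It is unchanged by taking the absolutely convex hull or the uniform closure.

**(K2)** $\kappa(\mathcal A\cup\mathcal B,S)\le\kappa(\mathcal A,S)+\kappa(\mathcal B,S)$.

**(K3)** If $S$ is partitioned into sets $S_i$, and each $f\in\mathcal A$ is nonzero on at most one of them, then $\kappa(\mathcal A,S)\le\max_i\kappa(\mathcal A,S_i)$.

**(K4)** $\kappa(\mathcal A,S)\le\sup_{f\in\mathcal A}\sum_{x\in S}|f(x)|$.

For (K2) and (K3) one joins the dictionaries. For (K4) one uses multiples of the indicators of points.

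### A.1. Proof of Theorem 1

Let $0<2\epsilon<\lim_nI_{n,0}$. For every finite set of points, some $f\in\mathcal F$ vanishes on it and has $\|f\|>\epsilon$. Otherwise the values at these points would determine each target to within $2\epsilon$. Using symmetry and rescaling, we can therefore choose $f_i\in\mathcal F$ and $x_i\in X$ recursively so that

$$f_i(x_j)=0\quad(j<i),\qquad f_i(x_i)=\epsilon.$$

Fix $0<\eta<\epsilon/k$. By Ramsey's theorem for pairs, we may pass to a subsequence on which all the numbers $f_i(x_j)$, $i<j$, lie in one interval of length $\eta$.

For $i\le k$ put $g_i=(f_{2i}-f_{2i+1})/2\in\mathcal F$. Then $g_i(x_{2i})=\epsilon/2$, and $|g_i(x_{2j})|\le\eta/2$ for $j\ne i$. The matrix $A=(g_i(x_{2j}))_{j,i\le k}$ thus satisfies $\|Aa\|_1\ge\frac12(\epsilon-k\eta)\|a\|_1$. Its image of the unit $\ell_1$-ball contains the $\ell_1$-ball of radius $(\epsilon-k\eta)/2$, and hence the cube of half-side $(\epsilon-k\eta)/(2k)$. Letting $\eta\to0$ gives $2\epsilon\le4kb_k$. ∎

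### A.2. Proof of Theorem 2

**LEMMA 2.** *Let $K>\kappa(\mathcal F,S)$ and let $s\ge1$ be an integer. To each $f\in\mathcal F$ one can assign a function $\tilde f:S\to\Lambda=\{Ki/s^2:i\in\mathbb Z,\ |i|\le s^2\}$ so that $|f-\tilde f|\le2K/s$ on $S$, and the functions $\tilde f$ have at most $(2ks+1)^s$ restrictions to any $k$ points of $S$.*

*Proof.* Write $f=\sum a_i\phi_i$ as in Definition 4. Round each $a_i$ toward zero to a multiple of $1/s$. Then round each $\phi_i(x)$ toward zero to a multiple of $K/s$. Each operation changes the sum by at most $K/s$, and the result takes values in $\Lambda$.

At any point, at most $s$ of the rounded $\phi_i$ are nonzero. On $k$ points, $s\tilde f$ is therefore a sum of $s$ terms, each of which is zero or, up to sign, one of at most $ks$ fixed functions. ∎

If the class of all $\tilde f$ has pseudo-dimension $k$, then $2^k\le(2ks+1)^s$. Hence $k\le c_3s\ln(2s)$ for an absolute constant $c_3$.

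For each finite $S$, consider the assignments in the compact space $\Lambda^{\mathcal F\times X}$ that have error at most $2K/s$ on $S$ and pseudo-dimension at most $c_3s\ln(2s)$ on $S$. They form a nonempty set. It is closed, since a violation involves finitely many coordinates. These sets decrease as $S$ grows, so they have a common element.

Thus $\rho_d\le2K/s$ whenever $d\ge c_3s\ln(2s)$. Take the largest such $s$. If there is none, then $d$ is bounded by an absolute constant and we use $\rho_d\le\sup_f\|f\|\le K$. ∎

### A.3. Proof of Theorem 3 and Corollary 1

Fix an integer $D\ge1$ and put

$$q=2(D+2),\qquad\eta=q^{-2}.$$

We begin with a single step of the staircase.

**LEMMA 3.** *There is an integer $\Delta\ge1$, depending only on $D$, such that for every $k_1\ge1$ there is a finite matrix $G:U\times V\to\{0,1\}$, with $|U|\ge2$ and $|V|>\Delta$, having the following properties.*

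*(a) Each row contains exactly $\Delta$ ones.*

*(b) If the rows of $\chi:U\times V\to\{0,1\}$ form a class of VC-dimension at most $D$, then the average of $\chi$ over $\{G=1\}$ exceeds its average over $\{G=0\}$ by at most $\eta$.*

*(c) For every $S\subset V$ with $|S|\le k_1$, the restriction of $G$ to $U\times S$ is a sum $G'+G''$ of zero-one matrices, where $G'$ has at most a single one in each column and $G''$ has at most $D+2$ ones in each row.*

*Proof.* By the Vapnik–Chervonenkis theorem [18], we can choose $\Delta$ so that the expected maximal deviation between frequencies and probabilities, on $\Delta$ independent points, is at most $\eta/4$. This holds for every distribution on a finite set and every class of VC-dimension at most $D$.

Let $|V|=p$ and $|U|=p^{D+2}$, with $p$ large. Let the rows of $G$ be the indicators of independent, uniformly distributed $\Delta$-element sets $T_u\subset V$. Then (a) holds. We show that (b) and (c) hold with probability tending to one as $p\to\infty$.

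For a nonempty class $\mathcal C$ of subsets of $V$ with VC-dimension at most $D$, put

$$Z_{\mathcal C}(T)=\max_{A\in\mathcal C}\left|\frac{|A\cap T|}{\Delta}-\frac{|A|}{p}\right|.$$

A sample of $\Delta$ independent uniform points has no repetition with probability at least $1-\Delta^2/p$, and given this it is a uniform $\Delta$-element set. So $\mathbf E Z_{\mathcal C}(T_u)\le\eta/3$ for large $p$. Hoeffding's inequality gives

$$\mathbf P\Big(\frac1{|U|}\sum_uZ_{\mathcal C}(T_u)>\frac\eta2\Big)\le\exp(-\eta^2p^{D+2}/18).$$

By Sauer's lemma $|\mathcal C|\le p^D+1$, so there are at most $2^{p(p^D+1)}$ such classes. With probability tending to one, none of these events occurs. The average of $\chi$ over $\{G=1\}$ then exceeds its overall average by at most $\eta/2$. The overall average exceeds the average over $\{G=0\}$ by at most $\Delta/p$. This proves (b).

Call a submatrix with $a$ rows and $b\le k_1$ columns *dense* if it has more than $(D+2)a+b$ ones. Deleting its rows with at most $D+2$ ones leaves it dense. If more than $b+1$ rows remain, any $b+1$ of them form a dense submatrix. It is therefore enough to exclude dense submatrices with $a\le k_1+1$.

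Any $j$ prescribed positions all contain ones with probability at most $(\Delta/p)^j$. Hence a dense submatrix exists with probability at most

$$\sum_{a\le k_1+1,\ b\le k_1}p^{(D+2)a+b}\,2^{ab}\,(\Delta/p)^{(D+2)a+b+1}=O(1/p).$$

Suppose there is none. Give each row capacity $D+2$ and each column of $S$ capacity one. By Hall's theorem, the ones in $U\times S$ can each be assigned to their row or their column within these capacities. This proves (c). ∎

**DEFINITION 5 (Array).** An *array over $G$* consists of nonempty sets $R$ of rows and $C$ of columns, a set $E\subset R\times C$ of *entries* meeting every row and column, and a family of rectangles contained in $E$, called *blocks*. Each entry has a *height* in $\{0,\dots,q\}$ and each block has a *level* in $\{0,\dots,q+1\}$. We require the following.

1. An entry of height $j$ lies in exactly two blocks, one of level $j$ and one of level $j+1$.
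2. For $1\le j\le q$, the rows and columns of a block of level $j$ can be identified with $U$ and $V$ so that its heights are $j-1+G(u,v)$.
3. A block of level $0$ or $q+1$ is a single entry.

The *row function* $f_r:C\to[0,1]$ takes the value $j/q$ at $z$ if $(r,z)$ is an entry of height $j$, and the value 0 if $(r,z)\notin E$. We put $g_r=2f_r-1$.

Every finite array is hard to approximate.

**LEMMA 4.** *Consider a finite array over a matrix from Lemma 3, and a class $\mathcal H$ on $C$ with $\dim_p(\mathcal H)\le D$. There are a row $r$ and a distribution $P$ on $C$ such that*

$$\inf_{h\in\mathcal H}\|g_r-h\|_{L_1(P)}\ge1-1/q.$$

*Proof.* Let $\mu_j$ be the uniform distribution on the entries of height $j$. For $1\le j\le q$, the blocks of level $j$ partition the entries of heights $j-1$ and $j$, and all these blocks are copies of one matrix. So $\mu_j$ is obtained by choosing a uniform block of level $j$ and then a uniform one of $G$. Likewise $\mu_{j-1}$ is obtained by choosing such a block and then a uniform zero of $G$.

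By Lemma 3(a), all the $\mu_j$ have the same marginal $\pi$ on $R$. Summing Lemma 3(b) over the levels gives

$$\int\chi\,d\mu_q-\int\chi\,d\mu_0\le q\eta=1/q\tag{2}$$

for every $\chi:R\times C\to\{0,1\}$ whose rows have VC-dimension at most $D$.

Let $P_r=\frac12\mu_0(\cdot\mid r)+\frac12\mu_q(\cdot\mid r)$. Choose any $h_r\in\mathcal H$ for each row, and let $\bar h(r,z)$ be $h_r(z)$ truncated to $[-1,1]$. Then

$$\bar h(r,z)=-1+\int_{-1}^11_{\{h_r(z)>t\}}\,dt,$$

and (2) applies to the integrand for each $t$. Since $g_r=1$ at height $q$ and $g_r=-1$ at height 0,

$$\sum_r\pi(r)\|g_r-h_r\|_{L_1(P_r)}\ge1-\frac12\Big(\int\bar h\,d\mu_q-\int\bar h\,d\mu_0\Big)\ge1-\frac1q.$$

Take the infimum over each $h_r$ separately. ∎

To find an array with small overlap numbers, we use known facts about square complexes. The *link* of a vertex is the graph with one vertex for each incident edge and one edge for each incident corner of a square. Distances between vertices of a complex are measured along its edges.

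**LEMMA 5.** *Let $Y$ be a finite connected square complex whose links have girth at least 4. Suppose that each square has two opposite corners whose links have girth at least 6. Let $\tilde Y$ be the universal cover.*

*(a) For every $t$ there is a finite cover $Y'$ of $Y$ such that $\tilde Y\to Y'$ is injective on the vertices of every ball of radius $t$.*

*(b) Fix a vertex $o$ of $\tilde Y$. Each vertex has at most two neighbors nearer to $o$. The distances from $o$ to the corners of any square are $j,j+1,j+2,j+1$ in cyclic order, for some $j$. Each vertex is the farthest corner of at most one square.*

*Proof.* We use three published results.

- A finite two-dimensional complex of convex Euclidean (respectively hyperbolic) polygons, in which every cycle of every link has total angle at least $2\pi$, has a CAT(0) (respectively CAT($-1$)) universal cover. In the second case its fundamental group is word-hyperbolic [7, Chaps. II.4, II.5, III.H].
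- A word-hyperbolic group acting properly and cocompactly on a CAT(0) cube complex is virtually special [1, Theorem 1.1], and hence residually finite [11].
- The graph of a CAT(0) cube complex is a median graph, and each of its 4-cycles bounds a square [8]. In particular it is bipartite, and any three vertices have a vertex lying on a shortest path between each two of them.

With unit Euclidean squares, $\tilde Y$ is CAT(0). We may also give each square the shape of a hyperbolic rhombus with angle $\pi/3$ at the two distinguished corners and $\pi/2$ at the other two. Such a rhombus is made of four triangles with angles $\pi/2,\pi/4,\pi/6$. The link condition still holds. Hence $\pi_1(Y)$ is word-hyperbolic and residually finite.

Choose one lift of each vertex of $Y$. Only finitely many nontrivial deck transformations move one of these lifts by at most $2t$. Take a normal subgroup of finite index that contains none of them. The quotient of $\tilde Y$ by this subgroup satisfies (a).

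For (b), let $x,y$ be at distance two from each other and at equal distance $j$ from $o$. The median of $x,y,o$ is a common neighbor of $x$ and $y$ at distance $j-1$ from $o$. Hence any two edges leading from a vertex toward $o$ span a square. Three such edges would give a triangle in a link, which is excluded.

If a square had distances $j,j+1,j,j+1$, its two nearer corners would have a third common neighbor. This again gives a triangle in a link. Finally, a square is determined by the two edges at its farthest corner, because links have no multiple edges. ∎

**LEMMA 6.** *For every $D\ge1$ and every admissible $(\omega_k)$ there is a finite array, over a matrix from Lemma 3, whose row functions satisfy $\kappa_k(\{f_r\})\le30\,\omega_k$ for all $k$.*

*Proof.* Choose $k_1$ with $\omega_{k_1}\ge4+\Delta$, and take $G$ from Lemma 3. This is possible because $\Delta$ does not depend on $k_1$.

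*Step 1: a first array.* A *$j$-line* of the grid $U^q$ is a set obtained by fixing all coordinates except the $j$th. Consider the incidence graph of points and lines. Since free groups are residually finite, it has a finite covering graph of girth greater than 8. Let $R_0$ be the set of points of this cover.

Each $r\in R_0$ inherits coordinates $u_1(r),\dots,u_q(r)$ and lies on exactly one $j$-line for each $j$. On that line $u_j$ is a bijection onto $U$ and the other coordinates are constant. Construct $C_0$, with coordinates $v_j(z)$, from $V^q$ in the same way.

Declare $(r,z)\in R_0\times C_0$ to be an entry of height $j$ if

$$G(u_i(r),v_i(z))=1\quad(i\le j),\qquad G(u_i(r),v_i(z))=0\quad(i>j).$$

For $1\le j\le q$, a block of level $j$ is a product of a $j$-line of $R_0$ and a $j$-line of $C_0$ on which $G(u_i,v_i)$ equals 1 for $i<j$ and 0 for $i>j$. Each entry of height 0 or $q$ is also a block by itself, of level 0 or $q+1$ respectively. Conditions 1–3 of Definition 5 follow directly.

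*Step 2: the square complex.* Take the rows, columns, and blocks as vertices. Join each block to each of its rows and columns. For each entry $(r,z)$, with blocks $B$ and $B'$, attach a square along the cycle $r,B,z,B'$. Let $Y$ be a connected component that contains a square.

The link of a block is a complete bipartite graph, so it has girth at least 4. The link of a row $r$ has the blocks through $r$ as vertices and the entries $(r,z)$ as edges. It is bipartite by the parity of the level. Blocks of level 0 or $q+1$ are leaves, and every other block through $r$ is determined by its line in $C_0$.

A cycle of length $s$ in this link therefore gives a cycle of length $2s$ in the incidence graph of $C_0$. So $s>4$, and as $s$ is even, $s\ge6$. The same argument applies to columns. Thus Lemma 5 applies to $Y$.

Every connected cover of $Y$ is again an array over $G$, with its squares as entries and with heights and levels inherited from $Y$. Indeed, two squares with the same row and column project to the same square of $Y$. They are lifts that share a vertex, so they coincide. Coverings also preserve links, so each lifted block is a rectangle mapped bijectively onto its image. In every cover, each row has at most $|C_0|$ entries.

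*Step 3: overlap numbers in the universal cover.* We claim that the row functions of $\tilde Y$ satisfy, for every finite set $S$ of columns,

$$\kappa(\{f_r\},S)\le\begin{cases}30&\text{if }|S|\le k_1,\\ 6(4+\Delta)&\text{in all cases.}\end{cases}\tag{3}$$

Fix a vertex $o$. For a block $B$, let $R_B$ and $C_B$ be the sets of its rows and columns that are farther from $o$ than $B$ is. An entry belongs to $R_B\times C_B$ exactly when $B$ is the nearest corner of its square. By Lemma 5(b), the entries are partitioned into

- the set $E'$ of entries whose farthest corner is the column, with at most one in each column;
- the set $E''$ of entries whose farthest corner is the row, with at most one in each row;
- the rectangles $R_B\times C_B$.

By the same lemma, each row belongs to at most two sets $R_B$, and each column to at most two sets $C_B$.

Let $|S|\le k_1$. For a block $B$ of level $1\le j\le q$, Lemma 3(c) gives

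$$f_r(z)=\frac{j-1}{q}+\frac1qG'_B(r,z)+\frac1qG''_B(r,z),\qquad r\in R_B,\ z\in C_B\cap S.\tag{4}$$

On a block of level 0 or $q+1$ the value is simply 0 or 1. Form a dictionary on $S$ from the following functions, extended by zero. Only finitely many of them are nonzero.

| Functions | Bound on their sum at a point |
|---|---|
| For each $r$, the part of $f_r$ on entries of $E'$ | 1 |
| The indicators of the points of $S$ | 1 |
| The indicators of the sets $C_B\cap S$ | 2 |
| The rows of the matrices $G'_B$ | 2 |

These functions are nonnegative, and their sum is at most 6 everywhere.

To represent $f_r$, we use a coefficient 1 for its part in $E'$ and a coefficient at most 1 for its entry in $E''$. By (4), each of its at most two rectangles needs coefficients of total size at most

$$\frac{j-1}q+\frac1q+\frac{D+2}q\le\frac32.$$

The total is at most 5. Multiplying the dictionary by 5 gives the first bound in (3).

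For arbitrary $S$, use (4) with $G'_B=0$ and $G''_B=G$. Each rectangle now needs at most $1+\Delta/q$, and the total is at most $4+\Delta$. This gives the second bound.

*Step 4: a finite cover.* Choose $k_2\ge k_1$ with $\omega_{k_2}\ge|C_0|$. Take $Y'$ from Lemma 5(a) with $t=4k_2$. We show that (3) holds in $Y'$ when $|S|\le k_2$.

Call two columns of $S$ adjacent if some row has entries in both. Such columns are at distance at most 4 in $Y'$. By (K3), we may assume that $S$ is connected under this relation.

Lift one column of $S$ to $\tilde Y$. By lifting paths, give every $z\in S$ a lift $\tilde z$ within distance $4(k_2-1)$ of it. Each entry $(r,z)$ with $z\in S$ lifts to an entry $(\tilde r,\tilde z)$, and $\tilde r$ lies within distance $4k_2$ of the first lift. By injectivity, $\tilde r$ does not depend on $z$. Conversely, entries project to entries. Hence every row with an entry in $S$ satisfies $f_r(z)=f_{\tilde r}(\tilde z)$ for all $z\in S$, and (3) transfers to $Y'$.

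The overlap number in $Y'$ is therefore at most 30 for $|S|\le k_1$, and at most $6(4+\Delta)\le6\omega_{k_1}$ for $k_1<|S|\le k_2$. For $|S|>k_2$, property (K4) bounds it by $|C_0|\le\omega_{k_2}$. In each case it is at most $30\,\omega_{|S|}$. ∎

We now prove Theorem 3.

*The class.* We define disjoint finite sets $Z_1,Z_2,\dots$ recursively. Given the earlier ones, put $\nu_D=2\sum_{j<D}|Z_j|$. Apply Lemma 6 with parameter $D$ to the admissible sequence that equals 1 for $k\le\nu_D$ and $\omega_k$ for $k>\nu_D$. Let $C_D$ be the set of columns of the resulting array, and put

$$p_D=D|C_D|,\qquad M_D=(2p_D)^{p_D}+D+1,\qquad Z_D=C_D\times\{1,\dots,M_D\}.$$

Let $Z=\bigcup_DZ_D$. Write $g_r^{(a)}$ for the function on $Z$ that equals $g_r$ on the copy $C_D\times\{a\}$ and zero elsewhere. Let $\mathcal G$ consist of all these functions, over all $D,r,a$, together with the indicators $1_w$ of the points $w\in Z$. Define

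$$\mathcal F=\{f\in3\operatorname{absconv}\mathcal G:\|f\|\le1\}.$$

To transfer this class to $[0,1]$, choose smooth functions $\psi_w:[0,1]\to[0,1]$, $w\in Z$, with disjoint supports in $(0,1)$, each attaining the value 1 at some point $x_w$. Identify a finitely supported $f$ on $Z$ with $\sum_wf(w)\psi_w$, and identify $w$ with $x_w$. Then $\mathcal F$ is a convex symmetric class of smooth functions bounded by one.

*Proof of (i).* A set of $k$ points of $[0,1]$ meets at most $k$ of the supports. A dictionary on the corresponding points of $Z$ extends through the $\psi_w$ with the same bound. So it suffices to consider subsets of $Z$.

On one copy, $g_r=2f_r-1$ belongs to $3\operatorname{absconv}\{f_r,1\}$. Properties (K1)–(K4) give

$$\kappa_k(\mathcal F)\le3\big(3(30\omega_k+1)+1\big)\le282\,\omega_k.\tag{5}$$

Lemma 1 gives the bound on $b_k$.

*Proof of (ii).* Let $D\ge2$. Suppose that the restriction of $\mathcal F$ to $\nu_D$ points contains a cube of half-side $\gamma>0$. The evaluations at these points are linearly independent, so the points lie in distinct supports. At least half of them therefore correspond to points of $\bigcup_{j\ge D}Z_j$.

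Since $\nu_D\le\nu_j$ for $j\ge D$, the computation (5) holds on these points with $\omega_k$ replaced by 1. Lemma 1 yields $\gamma\nu_D/2\le600$. Hence $b_{\nu_D}\le1200/\nu_D$.

*Proof of (iii).* The class $\mathcal H=\{0\}$ shows that $I_{n,d}\le1$. For the lower bound, fix $N_n$ and any $D\ge\max(n,d,1)$.

The vectors $N_n(1_w)$, $w\in Z_D$, span a space of some dimension $s\le D$. Among them choose a basis $N_n(1_{w_1}),\dots,N_n(1_{w_s})$ whose determinant has the largest absolute value. By Cramer's rule,

$$N_n(1_w)=\sum_{i=1}^s\lambda_i(w)N_n(1_{w_i}),\qquad|\lambda_i(w)|\le1,\quad w\in Z_D.$$

More than $(2p_D)^{p_D}$ copies of $C_D$ contain none of the $w_i$. Each such copy $a$ determines a vector $(\lambda_i(z,a))_{i,z}$ in a cube $[-1,1]^{s|C_D|}$ of dimension at most $p_D$. Divide this cube into cells of side $1/p_D$. Two of these copies, say $a\ne b$, fall in the same cell. Then

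$$\sum_{i=1}^s\sum_{z\in C_D}|\lambda_i(z,a)-\lambda_i(z,b)|\le1.$$

For each row $r$ put

$$F_r=g_r^{(a)}-g_r^{(b)}-\sum_{i=1}^st_i1_{w_i},\qquad t_i=\sum_{z\in C_D}g_r(z)\big(\lambda_i(z,a)-\lambda_i(z,b)\big).\tag{6}$$

By construction $N_n(F_r)=0$ and $\sum_i|t_i|\le1$. The three terms have disjoint supports, so $F_r\in\mathcal F$. On copy $a$, the function $F_r$ equals $g_r$.

Now let $\mathcal H$ be any class of pseudo-dimension at most $d$, assigned to the information $y=0$. Lemma 4, applied on copy $a$, gives a row $r$ and a finitely supported $P$ with

$$\inf_{h\in\mathcal H}\|F_r-h\|_{L_1(P)}\ge1-\frac1{2(D+2)}.\tag{7}$$

Letting $D\to\infty$ shows that $J_{n,d}\ge1$. ∎

*Proof of Corollary 1.* Let $\mathcal F'$ be the uniform closure of

$$\{f\in\mathcal F:|f|\le\epsilon_D\text{ on }Z_D\text{ for all }D\}.$$

It is convex and symmetric. It is compact because each $Z_D$ is finite and $\epsilon_D\to0$. Property (i) follows from (K1) and Lemma 1. For $D=n+d$ it contains the functions $\epsilon_DF_r$ from (6). Applying (7) to $\epsilon_D^{-1}\mathcal H$ gives $J_{n,d}(\mathcal F')\ge\epsilon_D/2$. ∎

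### A.4. Proof of Theorem 4

We apply the double-sample argument at each scale; compare Anthony and Bartlett [4]. The class $\mathcal F$ is a countable union of compact subsets of $C[0,1]$, so the events below are measurable.

Put $K=300\,\omega_{2m}>\kappa_{2m}(\mathcal F)$. Since $L(\hat h)\le2$, we may assume that $K\le m$. The function $(\hat h-g)/2$ belongs to $\mathcal F$ and vanishes on the sample. It suffices to bound $\|f\|_{L_1(P)}$ for all such $f$.

For $1\le i\le i_0=\lceil\log_2m\rceil$, put

$$s_i=\lceil2^{i+2}K\rceil,\qquad\alpha_i=\frac2m\Big(s_i\log_2(4ms_i+1)+i+3+\log_2\frac1\delta\Big).$$

Let $\mathcal E_i$ be the event that some $f\in\mathcal F$ vanishes on the sample and has $P(|f|>2^{-i})>\alpha_i$. Draw a second independent sample of size $m$. Since $\alpha_im\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, such an $f$ satisfies $|f|>2^{-i}$ at $\alpha_im/2$ or more of the new sample points.

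Apply Lemma 2 with $s=s_i$ to the union of the two samples. The approximation error is at most $2^{-i-1}$. Thus $|\tilde f|\le2^{-i-1}$ throughout the first sample, while $|\tilde f|>2^{-i-1}$ at $\alpha_im/2$ or more points of the second.

Exchange the $j$th points of the two samples independently with probability $1/2$. For a fixed $\tilde f$, the arrangement just described has probability at most $2^{-\alpha_im/2}$. Therefore

$$\mathbf P(\mathcal E_i)\le2(4ms_i+1)^{s_i}2^{-\alpha_im/2}\le2^{-i}\delta.$$

With probability at least $1-\delta$ no $\mathcal E_i$ occurs. Every $f\in\mathcal F$ that vanishes on the sample then satisfies

$$\|f\|_{L_1(P)}\le2^{-i_0}+\sum_{i=1}^{i_0}2^{1-i}\alpha_i\le c_4\,\frac{K\ln^2m+\ln(1/\delta)}m,$$

where $c_4$ is an absolute constant. The last inequality uses $2^{-i}s_i\le5K$ and $s_i\le10m^2$. ∎
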